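# Derivative-free projection methods for nonmonotone equations: evaluation bounds from antimonotone sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A mapping is monotone when no two points violate the monotonicity inequality. We show that a convex constrained problem remains tractable when no *large set* of points violates it pairwise. Let α be the size of the largest such set, with a violation margin of order ε⁵. The feasible set is compact and convex. Accuracy is measured by the variational inequality residual, which equals ‖F(x)‖ under an inward boundary condition. If F has a Lipschitz Jacobian on a ball containing the feasible set, then, after normalization, a deterministic derivative-free projection method reaches residual ε with α·min{n, α}·poly(1/ε) evaluations in dimension n. The method knows neither α nor where monotonicity fails. If F is only Lipschitz, a second method has a dimension-free cost that is polynomial in α for each fixed ε. We also prove a lower bound linear in α for all randomized methods. In particular, smooth problems that become monotone once m unknown nonlinear aggregates are held fixed can be solved with (2/ε)^{O(m)} evaluations in every dimension.

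**KEYWORDS:** nonmonotone equations, projection technique, continuation, evaluation complexity

**MSC2020:** 65H20 65K15 90C60

## INTRODUCTION

We study the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and only values of $F$ are available. Write $B_r$ for the closed ball of radius $r$ about the origin. After a translation and a scaling, $0\in\Omega\subseteq B_1$. We measure accuracy by

$$\operatorname{res}(x)=\operatorname{dist}(-F(x),N_\Omega(x)), \tag{2}$$

where $N_\Omega(x)$ is the normal cone. The zeros of (2) are the solutions of the variational inequality for $F$ on $\Omega$. We call $F$ *inward* if $-F(x)$ belongs to the tangent cone of $\Omega$ at every $x\in\Omega$. In that case $\operatorname{res}(x)=\|F(x)\|$, so (1) is solvable and our results apply to it directly.

For monotone $F$, the hyperplane projection technique of Solodov and Svaiter [1] has produced many derivative-free methods. Among them are the spectral method of Zhang and Zhou [2] and the spectral CG_DESCENT method of Yuan [3]. For Lipschitz monotone equations, the number of evaluations needed can be bounded independently of $n$ [4]. Without monotonicity, it can be exponential in $n$ [5, 6].

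Many systems lie between these cases. An equilibrium model may become monotone once a few aggregate quantities, such as incomes or a temperature, are held fixed. The third test problem in [3] is of this kind. It is described there as monotone, but one of its $n$ equations destroys monotonicity (Example 2 below). This raises the question of how the cost of solving (1) depends on the *amount* of nonmonotonicity when its source is unknown.

Earlier work answers other forms of this question. Algorithms under the Minty and weak Minty conditions [7, 8] need one solution that satisfies a monotonicity-type inequality against all other points. Other algorithms return either a solution or evidence that their hypothesis fails, such as one violating pair [9] or a certificate against the Minty condition [8]. Low-rank nonmonotonicity can be handled for explicitly given quadratic programs and bimatrix games [10, 11]. The theory of pseudomonotone operators [12] covers compact perturbations of monotone mappings, but it gives existence rather than evaluation bounds.

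We use the following measure. For $\delta>0$, call a set *$\delta$-antimonotone* if any two distinct points $x,y$ in it satisfy

$$\langle F(x)-F(y),x-y\rangle\le-\delta. \tag{3}$$

Let $\alpha_X(\delta)$ be the largest cardinality of such a subset of $X$. Thus $F$ is monotone on $X$ exactly when $\alpha_X(\delta)=1$ for all $\delta>0$. Adding a monotone mapping to $F$ cannot increase $\alpha_X(\delta)$.

For normalized $F$ and $\delta$ of order $\varepsilon^5$, we prove three results.

1. If the Jacobian of $F$ is Lipschitz on $B_2$, residual $\varepsilon$ is reached with a number of evaluations polynomial in $\alpha_{B_2}(\delta)$ and $1/\varepsilon$, independently of $n$ (Theorem 1).
2. If $F$ is only Lipschitz on $\Omega$, there is a dimension-free bound polynomial in $\alpha_\Omega(\delta)$, with a degree that depends on $\varepsilon$ (Theorem 2).
3. In the worst case, every randomized method needs a number of evaluations proportional to $\alpha_{B_2}(\delta)$, already at a fixed accuracy (Theorem 3).

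To our knowledge, these are the first evaluation bounds in terms of this measure. They are worst-case results with large exponents, and we make no claim of practical speed or low storage.

The next section states the main algorithm, and the third section analyses it. The fourth treats nonsmooth mappings. The last contains examples and the lower bound.

## ALGORITHM

We first recall that the projection $P_\Omega$ satisfies

$$\|P_\Omega(a)-P_\Omega(b)\|^2\le\langle a-b,P_\Omega(a)-P_\Omega(b)\rangle,\qquad a-P_\Omega(a)\in N_\Omega(P_\Omega(a)). \tag{4}$$

Consider the classical homotopy [13, 14]

$$x=P_\Omega(-tF(x)),\qquad t\ge0.$$

It starts at $x=0$, and a solution with $t>0$ has residual at most $1/t$. By (4), two solutions with the same $t>0$ satisfy

$$\langle F(x)-F(y),x-y\rangle\le-\|x-y\|^2/t.$$

Hence well-separated solutions at one value of $t$ form an antimonotone set. If all such sets are small, few balls cover the solutions of the homotopy, however they fold or branch.

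The algorithm builds such a cover, with an affine model in each ball. To avoid $n$ evaluations per model, it works in a subspace that grows during the run. Covering by balls is used in numerical continuation [15], and growing subspaces are the Galerkin device of [12]. We solve each model by gridding its negative eigenspace, as in [10].

Given $\varepsilon\in(0,1]$, put

$$\mu=\varepsilon/2,\qquad \rho=\mu^2/2000,\qquad \delta=\mu\rho^2/4. \tag{5}$$

Let $T$ consist of $1/\mu$ and the positive multiples of $\rho^2$ below $1/\mu$. Then $|T|\le1+1/(4\delta)$.

**Algorithm 1**

**Step 1:** Set $x_1=u_1=0$, $E_0=\{0\}$ and $k:=1$.

**Step 2:** Let $P_k$ be the orthogonal projector onto

$$E_k=\operatorname{span}\{x_i,F(x_i),F(u_i):i\le k\}.$$

Extend the orthonormal basis of $E_{k-1}$ to an orthonormal basis $e_1,e_2,\dots$ of $E_k$. For each $i\le k$, form

$$J_i=P_k\sum_{l=1}^{\dim E_k}\frac{F(x_i+(\rho/l)e_l)-F(x_i)}{\rho/l}\,e_l^{\mathrm T},\qquad A_i(x)=F(x_i)+J_i(x-x_i).$$

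Let $W_i$ be spanned by the eigenvectors of $(J_i+J_i^{\mathrm T})/2$ with eigenvalues below $-\mu/2$. Let $p_i=\dim W_i$, and let $Q_i$ be the orthogonal projector onto $W_i$. Let $Z_i$ consist of the points of norm at most $4\rho$ in a cubic lattice in $W_i$ of spacing $\rho^2/\sqrt{p_i}$. If $p_i=0$, take $Z_i=\{0\}$.

**Step 3:** For each $i\le k$, $t\in T$ and $w\in Z_i$, define

$$C(z)=A_i(z)+2\bigl(Q_i(z-x_i)-w\bigr).$$

Starting from $z=0$, perform $\lceil200\mu^{-2}\ln(1/(\mu\rho^2))\rceil$ steps

$$z:=P_\Omega\bigl[z-\tfrac{\mu^2}{50}(z+tC(z))\bigr]. \tag{6}$$

Set $g=C(z)$ and $x=P_\Omega(-tg)$. Call $(x,t,g)$ *admissible* if

$$\|x-x_i\|\le4\rho,\qquad \|g-A_i(x)\|\le\mu\rho/8. \tag{7}$$

**Step 4:** If an admissible triple has $t=1/\mu$, return its $x$ and stop.

**Step 5:** Choose an admissible triple with $\|x-x_j\|\ge\rho$ for all $j\le k$, and name it $(x_{k+1},t_{k+1},g_{k+1})$. Set $u_{k+1}=P_kx_{k+1}$ and $k:=k+1$. Go to Step 2.

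**Remark 1** Only Step 2 evaluates $F$, and earlier values are reused. The set $\Omega$ is accessed only through $P_\Omega$. No regularity of the homotopy path is required.

## GLOBAL CONVERGENCE

Throughout this section we impose the following condition.

**Assumption H** On $B_2$, the mapping $F$ is differentiable and

$$\|F(x)\|\le1,\qquad\|F'(x)\|\le1,\qquad\|F'(x)-F'(y)\|\le\|x-y\|.$$

If these three bounds hold with a constant $L$, the results apply to $F/L$ with accuracy $\varepsilon/L$.

Write $\alpha=\alpha_{B_2}(\delta)$, which is finite by compactness. At iteration $k$, put $G_k(x)=P_kF(P_kx)$.

The $l$th difference quotient in Step 2 has error at most $\rho/(2l)$. Summing the squared errors gives

$$\|J_i-P_kF'(x_i)P_k\|\le\tfrac23\rho\le\rho. \tag{8}$$

Since $x_i,F(x_i)\in E_k$, we have $G_k(x_i)=F(x_i)$ and $G_k'(x_i)=P_kF'(x_i)P_k$. Taylor's formula then gives

$$\|G_k(x)-A_i(x)\|\le 8\rho^2+4\rho^2\le13\rho^2\quad\text{if }\|x-x_i\|\le4\rho. \tag{9}$$

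Thus every admissible triple satisfies

$$\|g-G_k(x)\|\le\mu\rho/4. \tag{10}$$

**Lemma 1** *If Algorithm 1 does not stop in Step 4, the triple required in Step 5 exists.*

*Proof:* Define

$$d(x)=\min_{j\le k}\|x-x_j\|,\qquad \tau(x)=\mu^{-1}\min\{1,\max\{0,3-d(x)/\rho\}\}.$$

Brouwer's theorem gives $x^*\in\Omega$ with $x^*=P_\Omega(-t^*G_k(x^*))$, where $t^*=\tau(x^*)$. If $d(x^*)\ge3\rho$, then $t^*=0$ and $x^*=x_1$, a contradiction. Hence $\|x^*-x_i\|<3\rho$ for some $i$. Moreover, either $t^*=1/\mu$ or $d(x^*)>2\rho$.

Choose $t\in T$ with $|t-t^*|\le\rho^2$, taking $t=1/\mu$ if $t^*=1/\mu$. Choose $w\in Z_i$ within $\rho^2/2$ of $Q_i(x^*-x_i)$. We examine Step 3 for these choices.

By (8) and the definition of $Q_i$, the matrix $J_i+2Q_i$ has norm at most $4$, and its symmetric part is at least $-(\mu/2)I$. So $z\mapsto z+tC(z)$ is strongly monotone with modulus $1/2$ and Lipschitz with constant $5/\mu$. Iteration (6) therefore contracts by the factor $(1-\mu^2/100)^{1/2}$. Its fixed point $\hat x$ satisfies $\hat x=P_\Omega(-tC(\hat x))$, and the computed points satisfy

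$$\|z-\hat x\|\le\mu\rho^2,\qquad\|x-\hat x\|\le4\rho^2.$$

Adding the variational inequalities for $\hat x$ and $x^*$ and using strong monotonicity, we obtain

$$\tfrac12\|\hat x-x^*\|\le\|tC(x^*)-t^*G_k(x^*)\|\le\frac{13\rho^2+\rho^2}{\mu}+\rho^2\le\frac{15\rho^2}{\mu}.$$

It follows that

$$\|z-x^*\|\le31\rho^2/\mu,\qquad \|x-x^*\|\le32\rho^2/\mu\le\rho,\qquad \|z-x\|\le5\rho^2.$$

Hence $\|x-x_i\|\le4\rho$, and

$$\|g-A_i(x)\|\le2\|z-x\|+2\|z-x^*\|+\rho^2\le68\rho^2/\mu\le\mu\rho/8.$$

The triple is admissible. Since the algorithm did not stop, $t^*\ne1/\mu$. Therefore $d(x^*)>2\rho$ and $d(x)\ge\rho$. □

**Lemma 2** *A point $x$ returned in Step 4 satisfies $\operatorname{res}(x)\le\varepsilon$.*

*Proof:* By (4), $-(g+\mu x)\in N_\Omega(x)$. Let $i$ be the index in (7). Since $x_i$ and $F(x_i)$ lie in $E_k$,

$$\|F(x)-G_k(x)\|\le\|(I-P_k)F(x)\|+\|x-P_kx\|\le8\rho.$$

Together with (10), this gives

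$$\operatorname{res}(x)\le\|F(x)-g\|+\mu\le8\rho+\mu\rho/4+\mu\le\varepsilon.\qquad\square$$

**Lemma 3** *Let $z_1,\dots,z_M\in X$. Suppose that for each $j$ there are at most $b$ indices $i<j$ such that (3) fails for $z_i,z_j$. Then $M\le(b+1)\alpha_X(\delta)$.*

*Proof:* Select the last remaining point. Delete it and those of its predecessors for which (3) fails, and repeat. At least $M/(b+1)$ points are selected, and they form a $\delta$-antimonotone set. □

The points $x_j$ approximately solve homotopies for different mappings $G_{j-1}$, and these need not be close to $F$. The next lemma shows that the discrepancies are mutually orthogonal, so they affect few pairs.

**Lemma 4** *If Algorithm 1 reaches iteration $k$, then $k\le2\delta^{-3}\alpha$.*

*Proof:* For $2\le j\le k$, set

$$h_j=P_{j-1}F(u_j)=G_{j-1}(x_j),\qquad a_j=x_j-u_j,\qquad b_j=F(u_j)-h_j.$$

Let $\Pi_j=P_j-P_{j-1}$. The vectors $a_j,b_j$ lie in the range of $\Pi_j$, while $u_j,h_j\in E_{j-1}$. All four have norm at most $1$. For $2\le i<j$, these orthogonality relations give

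$$
\begin{aligned}
\langle F(u_j)-F(u_i),u_j-u_i\rangle
&=\langle h_j-h_i,u_j-u_i\rangle-\langle b_i,u_j\rangle\\
&=\langle h_j-h_i,x_j-x_i\rangle+\eta_{ij},
\end{aligned}\tag{11}
$$

where $\eta_{ij}=\langle a_i,h_j\rangle-\langle b_i,u_j\rangle$. The projectors $\Pi_i$ have mutually orthogonal ranges, so

$$\sum_{i=2}^{j-1}\eta_{ij}^2\le2\sum_{i=2}^{j-1}\bigl(\|\Pi_ih_j\|^2+\|\Pi_iu_j\|^2\bigr)\le4.$$

For each $j$, at most $4/\delta^2$ indices $i$ therefore have $\eta_{ij}>\delta$.

Now suppose $t_i=t_j$. Since this value is at most $1/\mu$, inequality (4) gives

$$\langle g_j-g_i,x_j-x_i\rangle\le-\mu\|x_j-x_i\|^2.$$

Using (10) and $\|x_j-x_i\|\ge\rho$, we obtain

$$\langle h_j-h_i,x_j-x_i\rangle\le-\mu\|x_j-x_i\|^2+\tfrac{\mu\rho}{2}\|x_j-x_i\|\le-2\delta.$$

By (11), the pair $u_i,u_j$ satisfies (3) unless $\eta_{ij}>\delta$. Applying Lemma 3 separately for each value in $T$ yields

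$$k\le1+\Bigl(1+\frac1{4\delta}\Bigr)\Bigl(1+\frac4{\delta^2}\Bigr)\alpha\le2\delta^{-3}\alpha.\qquad\square$$

**Lemma 5** *Every grid in Step 2 satisfies $|Z_i|\le\alpha^2$.*

*Proof:* We may assume $p=p_i\ge1$. By (8) and Assumption H, every unit vector $v\in W_i\subseteq E_k$ satisfies

$$\langle F'(x)v,v\rangle\le-\mu/2+\rho+\mu/8\le-\mu/4\quad\text{if }\|x-x_i\|\le\mu/8.$$

Consider the ball of radius $\mu/8$ about $x_i$ in $x_i+W_i$. Integration along segments shows that every $\rho$-separated subset of this ball is $\delta$-antimonotone. By comparison of volumes, a maximal such subset has at least $(\mu/(8\rho))^p$ points. Thus $\alpha\ge(250/\mu)^p$.

The lattice cubes centred at points of $Z_i$ lie in a ball of radius $5\rho$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence

$$|Z_i|\le(21/\rho)^p=(42000/\mu^2)^p\le\alpha^2.\qquad\square$$

**Theorem 1** *Suppose that Assumption H holds, and let $\alpha=\alpha_{B_2}(\delta)$ with $\delta$ as in (5). Algorithm 1 returns $x\in\Omega$ with $\operatorname{res}(x)\le\varepsilon$ after $K\le2\delta^{-3}\alpha$ iterations. It uses at most*

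$$K\bigl(2+\min\{n,3K\}\bigr)$$

*evaluations of $F$. The numbers of projections, symmetric eigendecompositions and other arithmetic operations are polynomial in $n$, $\alpha$ and $1/\varepsilon$. If $F$ is inward, then $\|F(x)\|\le\varepsilon$.*

*Proof:* Lemmas 1, 2 and 4 give termination, accuracy and the bound on $K$. Evaluations occur only at $x_i$, $u_i$ and $x_i+(\rho/l)e_l$, where $i\le K$ and $l\le\dim E_K\le\min\{n,3K\}$. By Lemma 5, iteration (6) is run for at most $K^2|T|\alpha^2$ subproblems in total. The remaining work is linear algebra on at most $K^2$ matrices and distance comparisons. □

**Remark 2** The proof of Lemma 4 is constructive. Given any $N$, within $\lceil2\delta^{-3}N\rceil$ iterations the method either solves the problem or has evaluated $F$ at $N$ points that pairwise violate monotonicity. The selection in Lemma 3 finds these points.

## NONSMOOTH MAPPINGS

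We now drop differentiability and evaluate $F$ only in $\Omega$. The method is a form of simplicial decomposition [16]. Its subproblems are solved by Maurey's sampling argument [17], as has been done for games [18].

Keep the parameters (5), and put

$$H(x)=F(x)+\mu x,\qquad q=\lceil4/\delta^2\rceil,\qquad s=\lceil36/\delta^2\rceil.$$

**Algorithm 2** For $j=1,2,\dots$, perform the following steps.

**Step 1:** Let $S_j$ consist of the points $x_i,y_i$ with $i<j$, and of all points obtained from $0$ by at most $q$ applications of the maps

$$w\mapsto P_\Omega\bigl(w-\tfrac\delta4H(x_i)\bigr),\qquad i<j. \tag{12}$$

**Step 2:** Among the averages of $s$ points of $S_j$, with repetitions allowed, find $x_j$ such that

$$\langle H(x_j),x_j-y\rangle\le\delta\quad\text{for all }y\in S_j. \tag{13}$$

**Step 3:** Set $y_j=P_\Omega(x_j-H(x_j))$. If $\|x_j-y_j\|\le\mu/3$, return $y_j$ and stop.

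**Theorem 2** *Let $F:\Omega\to\mathbb R^n$ be 1-Lipschitz with $\|F\|\le1$. Algorithm 2 returns a point with residual at most $\varepsilon$ after at most $(3q\,\alpha_\Omega(\delta))^{qs+1}$ evaluations, all in $\Omega$.*

*Proof:* For each $y\in\Omega$, the function $x\mapsto\langle H(x),x-y\rangle$ is 6-Lipschitz on $\Omega$. By Brouwer's theorem, the variational inequality for $H$ on $\operatorname{conv}S_j$ has a solution $\bar x$. The average of $s$ independent random points of $S_j$ with mean $\bar x$ has mean squared distance at most $1/s$ from $\bar x$. Some average is therefore within $\delta/6$ of $\bar x$, and it satisfies (13).

By (4), $x_j-H(x_j)-y_j\in N_\Omega(y_j)$. At termination, this gives

$$\operatorname{res}(y_j)\le3\|x_j-y_j\|+\mu\le\varepsilon.$$

Let $i<j$. Since round $i$ did not stop,

$$\langle H(x_i),x_i-y_i\rangle\ge\|x_i-y_i\|^2>\mu^2/9.$$

Comparing this with (13) for $y=y_i$ gives $\|x_j-x_i\|\ge(\mu^2/9-\delta)/6\ge\rho$.

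Fix $j$, and call $i<j$ *exceptional* if $\langle H(x_i),x_i-x_j\rangle>2\delta$. For every other $i<j$, inequality (13) with $y=x_i$ gives

$$\langle F(x_j)-F(x_i),x_j-x_i\rangle\le3\delta-\mu\rho^2=-\delta.$$

Suppose there were $q$ exceptional indices. Start from $w=0$ and apply their maps (12) in increasing order. Just before index $i$ is used, $w\in S_i$. By (13) for round $i$, we then have $\langle H(x_i),w-x_j\rangle>\delta$. Since $\|H\|\le2$, each step reduces $\|w-x_j\|^2$ by more than $\delta^2/4$. This cannot happen $q$ times, because the initial value is at most $1$.

Lemma 3 now bounds the number $K$ of rounds by $q\,\alpha_\Omega(\delta)$. Finally, $|S_j|\le3K^q$, and round $j$ uses at most $|S_j|^s$ evaluations. □

We do not know whether the degree in Theorem 2 can be made independent of $\varepsilon$. When the nonmonotonicity is confined to an unknown subspace, such a bound is possible if we allow dependence on $n$.

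**Corollary 1** *Let $F:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz with $\|F(0)\|\le1$. Suppose there is a subspace $V$ of dimension $m\ge1$ such that $\langle F(x)-F(y),x-y\rangle\ge0$ whenever $x-y\perp V$. There is a randomized method, given neither $V$ nor $m$, that with probability at least $2/3$ reaches residual $\varepsilon$ within $(2n/\varepsilon)^{O(m)}$ evaluations.*

*Proof:* Let $P_V$ be the orthogonal projector onto $V$. Inserting the point $y+P_V(x-y)$ gives

$$\langle F(x)-F(y),x-y\rangle\ge-2\|x-y\|\,\|P_V(x-y)\|. \tag{14}$$

Use the Gaussian smoothing [19] $F_\sigma(x)=\mathbb E F(x+\sigma\xi)$, where $\xi$ is standard normal and $\sigma=\varepsilon/(2\sqrt n)$. This mapping is 1-Lipschitz, lies within $\varepsilon/2$ of $F$, and inherits (14). The formula

$$F_\sigma'(x)v=\sigma^{-1}\mathbb E[F(x+\sigma\xi)\langle\xi,v\rangle]$$

shows that its Jacobian is $\sigma^{-1}$-Lipschitz. Thus $\tilde F=\sigma F_\sigma/4$ satisfies Assumption H. By (14), a $\delta$-antimonotone set for $\tilde F$ in $B_2$ has $\delta/8$-separated projections onto $V$. It therefore has at most $(1+32/\delta)^m$ points.

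Apply Algorithm 1 to $\tilde F$ with accuracy $\sigma\varepsilon/8$, taking $E_k=\mathbb R^n$ for all $k\ge1$. Then $a_j=b_j=0$ in Lemma 4, and the proofs use the computed values only through the final bounds in (8) and (9). Those bounds remain valid if each value has error at most $\rho^2/(6n^{3/2})$.

By Chebyshev's inequality, an average of $l^2(2n/\varepsilon)^{O(1)}$ samples gives the $l$th requested value to this accuracy, with failure probability at most $1/(10l^2)$. These probabilities sum to less than $1/3$. The count in Theorem 1 completes the proof. □

## EXAMPLES AND A LOWER BOUND

**Example 1** Suppose that on $B_2$

$$F(x)=M(x,\varphi(x)), \tag{15}$$

where $\varphi$ is any mapping into the unit ball of $\mathbb R^m$, each $M(\cdot,y)$ is monotone, and each $M(x,\cdot)$ is 1-Lipschitz. Then

$$\langle F(x)-F(x'),x-x'\rangle\ge-4\|\varphi(x)-\varphi(x')\|.$$

So $\varphi$ sends a $\delta$-antimonotone set to a $\delta/4$-separated set, and $\alpha_{B_2}(\delta)\le(1+8/\delta)^m$.

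The same argument applies to a monotone mapping plus an arbitrary perturbation. It bounds $\alpha_{B_2}(\delta)$ by the $\delta/4$-packing number of the range of the perturbation.

**Corollary 2** *If $F$ satisfies Assumption H and has the form (15), Algorithm 1 uses at most $C^{m+1}\varepsilon^{-10m-30}$ evaluations, where $C$ is an absolute constant. It needs no knowledge of $M$, $\varphi$ or $m$.*

*Proof:* Insert the bound from Example 1 into Theorem 1. □

**Example 2** The third test problem in [3] is

$$F_i(x)=\sqrt{10^{-5}}\,(x_i-1)\quad(i<n),\qquad F_n(x)=\frac{\|x\|^2-n}{4n}.$$

Its only nonnegative zero is $x^*=(1,\dots,1)^{\mathrm T}$. For $n\ge2$ and $v=(-1,\dots,-1,(n-1)/2)^{\mathrm T}$,

$$\langle F'(x^*)v,v\rangle=(n-1)\Bigl(\sqrt{10^{-5}}-\frac{n-1}{8n}\Bigr)<0.$$

Thus monotonicity fails, and so does the Minty inequality $\langle F(x),x-x^*\rangle\ge0$. However, $F$ is inward on $[0,1]^{n-1}\times[0,\sqrt n]$. After normalization it has the form (15) with $m=1$ and $\varphi=F_n$, so Corollary 2 applies on this box.

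We finally show that the dependence on $\alpha$ is necessary. The construction adapts the tube of Hirsch, Papadimitriou and Vavasis [5]. It is hidden by random vectors, as in [20].

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $n\ge C\ln N$ and $\Omega=B_1$. Consider any randomized method that makes fewer than $N$ evaluations in $B_2$, even if each evaluation also returns the Jacobian. There is an inward $F$ satisfying Assumption H and*

$$\alpha_{B_2}(\delta)\le CN/\delta\quad\text{for all }\delta\in(0,1],$$

*for which the method returns $x\in\Omega$ with $\|F(x)\|\le c$ with probability at most $1/3$.*

*Proof:* *The curve.* Take unit vectors $v_j$, $-12\le j\le7N+12$, with

$$|\langle v_i,v_j\rangle|\le1/100\quad(i\ne j). \tag{16}$$

Let $\psi$ be the convolution of $\max\{0,1-|\theta|\}$ with a fixed smooth even probability density supported in $[-1/2,1/2]$. Define

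$$\gamma(\theta)=\sum_j\psi(\theta-j)v_j,\qquad-10\le\theta\le7N+10.$$

At most three coefficients are nonzero. They sum to $1$ and have mean index $\theta$. Parameters at distance at least $3$ use disjoint sets of vectors.

By (16), a combination of at most nine $v_j$ has norm at least $0.9$ times the Euclidean norm of its coefficients. It follows that

$$\|\gamma(\theta)-\gamma(\theta')\|\ge\min\{|\theta-\theta'|,1\}/20.$$

The first three derivatives of $\gamma$ are bounded by absolute constants.

Let $d(x)$ be the distance from $x$ to the curve, and let $\theta(x)$ be the parameter of a nearest point. Apply the implicit function theorem to $\langle x-\gamma(\theta),\gamma'(\theta)\rangle=0$. It gives an absolute $r\le1/100$ such that, for $d(x)<4r$ and away from the endpoints, $\theta(x)$ is unique. In that region, the first two derivatives of $\theta$ and $d^2$ are bounded by absolute constants.

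*The mapping.* Choose smooth functions, with first and second derivatives bounded by absolute constants, such that:

- $a$ takes values in $[-4,4]$, equals $4$ on $[0,r]$, and equals $-4$ on $[2r,\infty)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2r]$, and vanishes on $[3r,\infty)$;
- $\zeta$ takes values in $[0,1]$, equals $1$ on $(-\infty,7N]$, and vanishes on $[7N+1,\infty)$;
- $\max\{0,t-1\}\le\omega(t)\le\max\{0,t\}$ for all real $t$.

For $d(x)<4r$, set

$$G(x)=\gamma(0)+\chi(d)\zeta(\theta)\bigl[\gamma(\omega(\theta+a(d)))-\gamma(0)\bigr].$$

Elsewhere set $G(x)=\gamma(0)$. The mapping is constant near the endpoints and near the boundary of the tube, and its values lie in $B_1$. For a sufficiently large absolute constant $C_0\ge1$, the mapping $F=(I-G)/C_0$ is therefore inward and satisfies Assumption H.

Completing the square gives

$$\langle F(x)-F(y),x-y\rangle\ge-\|G(x)-G(y)\|^2/4.$$

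The range of $G$ lies on the segments joining $\gamma(0)$ to the curve. Their union can be covered by $O(N/\delta)$ sets of diameter less than $2\sqrt\delta$. This proves the bound on $\alpha_{B_2}(\delta)$.

We claim that

$$\|x-G(x)\|\ge r\quad\text{if }d(x)\ge4r\text{ or }\theta(x)\le7N. \tag{17}$$

There are three cases.

1. If $d\le r$, then $G(x)=\gamma(\theta')$ with $\theta'\ge\theta+3$. Hence $\|G(x)-\gamma(\theta)\|\ge1/2$.
2. If $2r\le d<4r$ and $\theta>4$, then $G(x)$ is a convex combination of two curve points with parameters at most $\theta-4$. Again $\|G(x)-\gamma(\theta)\|\ge1/2$.
3. In all remaining cases, $d\ge r$ and $G(x)$ lies on the curve.

Each case gives (17).

*Hiding the curve.* For $j\ge0$, call $x$ *$j$-blind* if $\langle v_i,x\rangle<1/10$ for all $i>j$. If $x$ is $j$-blind and $\theta\ge j+3/2$, then

$$\|\gamma(\theta)-x\|\ge\langle\gamma(\theta),\gamma(\theta)-x\rangle\ge1/5>4r.$$

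So, near a $j$-blind point, $F$ can be computed from the $v_i$ with $i\le j+7$.

Now draw the $v_i$ independently and uniformly from the unit sphere. Pad the run so that the output is the $N$th query. Answer the $k$th query as though it were $7(k-1)$-blind, using only the $v_i$ with $i\le7k$. If those vectors violate (16), answer zero.

In this simulated run, the $k$th query is independent of all $v_i$ with $i>7(k-1)$. By concentration on the sphere and a union bound, with probability $1-O(N^2)e^{-\Omega(n)}$ condition (16) holds and, for every $k$, the $k$th query is $7(k-1)$-blind. This probability is at least $3/4$ when $C$ is large.

On that event all answers are correct, and (17) shows that the output has $\|F(x)\|\ge r/C_0$. Take $c=r/(2C_0)$. Conditional on (16), the success probability is at most $1/3$. Some fixed choice of vectors therefore has the required property. □

**Remark 3** At accuracy $c$ and with $n=\lceil C\ln N\rceil$, Theorem 1 solves the class in Theorem 3 with $O(N\log N)$ evaluations. This is optimal up to the logarithm. For unrestricted $n$, the worst-case cost lies between $N$ and $O(N^2)$.

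Taking $\varphi=G$ in (15) shows that exponential dependence on $m$ in Corollary 2 is unavoidable. Also, $G'$ has rank at most two, so the symmetric part of $F'$ has at most two negative eigenvalues at every point. A pointwise count of negative eigenvalues therefore cannot replace $\alpha$.

**Remark 4** For problem (1), mere solvability cannot replace the inward condition. Let $\Omega=B_1$ and $\|p\|=2$, and let $v$ be a random unit vector. Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\beta(1)=1$. The mapping

$$F(x)=x-p-\beta(\langle v,x\rangle)(v-p)$$

vanishes at $v$ and, after normalization, has the form (15) with $m=1$. Yet it equals $x-p$ wherever $\langle v,x\rangle\le1/2$. By concentration on the sphere, finding $x\in\Omega$ with $\|F(x)\|<1$ takes $e^{\Omega(n)}$ evaluations in $B_2$.
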